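# Threshold Policies without Concavity in Nonprofit Pricing and Capacity Allocation

Claude

*Autonomous unpublished manuscript*

Keywords: **Capacity Allocation, Dynamic Pricing, Nonprofit, Non-concave Dynamic Programming.**

## Abstract

A nonprofit that funds its mission by selling a service must repeatedly set a price and divide its assets between paying customers and the mission. De Véricourt and Lobo showed that a threshold policy is optimal for constant-elasticity demand, under a condition that excludes the exponential, gamma and lognormal distributions. They asked how far the result extends. We study their stationary model with multiplicative demand and no banking. Over an infinite horizon, we prove that a threshold policy is optimal for every smooth demand curve with nondecreasing elasticity and vanishing revenue at the highest prices, and every distribution with increasing failure rate. More generally, it suffices that the generalized failure rate $g$ be nondecreasing and no smaller than the distribution function $F$. The same structure holds over a finite horizon whenever enough periods remain. These results cannot be obtained by propagating concavity: with linear demand and uniform noise, the value function can be non-concave and the optimal price can rise with assets. We also show that $g\ge F$ cannot be weakened to $g\ge hF$ for any $h<1$.

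# 1 Introduction

A hospital that treats some patients for a fee in order to treat others for free faces the same question in every budget cycle. Money spent on free care does good now, while money spent on paying patients may finance more free care later. De Véricourt and Lobo (2005, 2009) turned this question, which arises in the two-goods view of nonprofits (Weisbrod 1998), into a stochastic dynamic program. Their main prescription is a threshold policy: fund revenue customers (R-customers) up to a target, and give everything above the target to mission customers (M-customers).

When the price is fixed, this prescription holds for any demand distribution. When the organization sets its price, their proof covers a much narrower range.¹ It assumes a constant elasticity $b$ and a generalized failure rate of at least $1/b$ throughout the support. No distribution whose support reaches zero satisfies this condition. For other demand curves they give a condition, their (25), that must hold at the unknown optimal price. They verify it for linear demand with a narrow uniform distribution. Their Section 5.1 asks for general curves and distributions, and suggests establishing (25) by propagating further properties of the value function.

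We answer this question for the infinite-horizon model with multiplicative demand and no banking. A threshold policy is optimal whenever the price elasticity is nondecreasing and the distribution has an increasing failure rate, subject to mild regularity conditions (Theorem 1). This covers linear, exponential, logit and constant-elasticity curves. The distributional assumption we use is weaker still, and admits lognormal demand with log-standard deviation up to about 1.59. The threshold and the price charged above it are unique. That price lies between the riskless monopoly price and the price of a profit-maximizing newsvendor. Over a finite horizon, the threshold structure is exact except possibly in a bounded number of final periods (Theorem 2).

The route through condition (25) is closed. For linear demand and noise uniform on $[0,1]$, that condition can fail, and so can concavity of the value function and monotonicity of the price (Proposition 1). Regularity of the one-period problem is not enough either. Constant elasticity and an increasing generalized failure rate make the pricing newsvendor problem unimodal, yet they allow every threshold policy to be suboptimal (Proposition 2).

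Our proof has three steps. First, a bound on the marginal value of assets and a floor on the optimal price are shown to sustain each other from period to period. Second, global optimality of the price yields an inequality that does the work of a second-order condition, whatever the curvature of the value function. Third, at any asset level beyond which the mission is served, we replace the value function by its linear continuation and show that nothing is lost.

The one-period pricing newsvendor problem is surveyed by Petruzzi and Dada (1999), and the comparison with the riskless price goes back to Karlin and Carr (1962). Uniqueness under failure-rate and elasticity conditions is established by Wang, Jiang, and Shen (2004), Yao, Chen, and Yan (2006), and Kocabıyıkoğlu and Popescu (2011). Song, Ray, and Boyaci (2009) treat a dynamic lost-sales problem with multiplicative demand, in which periods are linked by leftover inventory. Here they are linked by cash, so revenue passes through a nonlinear value function. In this respect the problem resembles the risk-averse newsvendor of Agrawal and Seshadri (2000) and Kazaz and Webster (2015), where the utility is given and concave.

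Threshold policies are the dividend barriers of insurance mathematics. Barriers can be suboptimal (Azcue and Muler 2005), and the distributions that guarantee their optimality have been studied by Loeffen (2008) and Miao (2026), among others. Those models have no pricing decision. From that literature we borrow the device of checking that a linearly continued function is a supersolution. The single-crossing argument in Lemma 4 is also of a classical kind (Karlin 1968).

Section 2 presents the model and proves the threshold theorems. Section 3 gives the two counterexamples. Section 4 adds donations and a social return on sales and states what remains open, and Section 5 concludes.

¹ Equation and section numbers attributed to de Véricourt and Lobo refer to the April 2005 manuscript.

# 2 Resource Allocation with General Demand

## 2.1 The Model

The organization begins a period with assets $a\ge0$. It builds R-customer capacity $y\le a$ at unit cost and sets a price $p$. The remainder $a-y$ serves M-customers and is the period's social return, discounted by a factor $\alpha\in(0,1)$ per period. R-customer demand is $\gamma(p)\Theta$, where $\Theta$ is drawn independently from the same distribution in each period. With $r(p)=p\gamma(p)$, the next period's assets are

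$$R=R(y,p)=py\wedge r(p)\Theta .$$

We write $A=py$ for the revenue when capacity sells out, and $k=y/\gamma(p)$ for the stocking factor. We make two assumptions.

**(A1)** For some $\bar p\in(1/\alpha,\infty]$, the function $\gamma$ is positive and continuously differentiable on $(0,\bar p)$. The elasticity $e(p)=-p\gamma'(p)/\gamma(p)$ is nonnegative and nondecreasing, and $r(p)\to0$ as $p\to\bar p$.

**(A2)** The variable $\Theta>0$ has a finite mean, density $f$, distribution function $F$ and tail $G=1-F$. Let $\underline\theta$ and $\bar\theta\le\infty$ be the endpoints of its support. On $(0,\bar\theta)$, the generalized failure rate $g(\theta)=\theta f(\theta)/G(\theta)$ is nondecreasing and satisfies $g\ge F$.

Every distribution with an increasing failure rate satisfies (A2), because $F\le-\log G\le g$. Examples are the uniform, exponential and truncated normal distributions, and the gamma and Weibull distributions with shape at least one. For a lognormal distribution with parameter $\sigma$, we have $g/F=[\lambda(z)+\lambda(-z)]/\sigma$, where $z$ is standardized log demand and $\lambda$ is the standard normal failure rate. Since $\lambda$ is convex (Sampford 1953), (A2) holds for $\sigma\le\sqrt{8/\pi}$.

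The elasticity of $F(\theta)/(\theta G(\theta))$ is $g/F-1$. Hence

$$\frac{F(\theta)}{\theta G(\theta)}\quad\text{is nondecreasing on }(\underline\theta,\bar\theta). \tag{1}$$

For a continuation value $u$, define

$$J_u(y,p)=\alpha E\,u(R(y,p))-y,\qquad \mathcal Tu(a)=a+\max_{0\le y\le a,\ p}J_u(y,p). \tag{2}$$

Suppose that $u(a)-a$ is bounded and continuous. Then $J_u$ extends continuously to $p=0$ and $p=\bar p$, with $R=0$ there. It tends to $-\infty$ as $y\to\infty$, uniformly in $p$, because $ER\le y/2$ for $p\le1/2$ and $r$ is bounded for $p\ge1/2$. The maxima are therefore attained, and $\mathcal T$ is a monotone $\alpha$-contraction on such functions.

With $n$ decisions to go, the maximum social impact is $v_n=\mathcal T^nv_0$, where $v_0(a)=a$. The $v_n$ converge uniformly to the infinite-horizon value $v=\mathcal Tv$. Optimal decisions are the maximizers in (2) with $u=v_{n-1}$ or $u=v$, respectively (see Heyman and Sobel 1984). These facts do not use the conditions on $g$.

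We say that the optimal decisions are of *threshold type* with parameters $(\hat a,\hat p)$ if every optimal decision at assets $a$ has $y=a\wedge\hat a$, and has $p=\hat p$ when $a\ge\hat a$.

We assume (A1) and (A2) for the rest of this section. On the interval where $e>1$, the function $p(1-1/e(p))$ increases strictly from $0$ to $\bar p$. There is thus a unique $p_0$ with

$$\alpha p_0\bigl(1-1/e(p_0)\bigr)=1 .$$

This is the riskless monopoly price. It exceeds $1/\alpha$, and it maximizes $(\alpha p-1)\gamma(p)$, with maximum $\gamma(p_0)/(e(p_0)-1)$.

For $p\in[p_0,\bar p)$, let $\kappa=\kappa(p)$ solve the newsvendor equation $\alpha pG(\kappa)=1$. The solution is unique and continuous in $p$, since $g\ge F>0$ on $(\underline\theta,\bar\theta)$. Put $\varphi(\theta)=\theta f(\theta)$ and

$$Y(p)=\gamma(p)\kappa=\alpha r(p)\kappa G(\kappa),\qquad Z(p)=\frac{\kappa G(\kappa)}{e(p)-1}-\int_0^{\kappa}\varphi(\theta)\,d\theta. \tag{3}$$

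Thus $Y(p)$ is the newsvendor capacity at price $p$.

**Lemma 1** *The functions $Y$ and $Z$ are continuous and strictly decreasing on $[p_0,\bar p)$. For each such $p$, the function $\theta\varphi(\theta)$ is nondecreasing on $(0,\kappa G(\kappa)]$.*

**Proof.** Continuity is clear. Take $p_0\le p<p'$, with corresponding $\kappa<\kappa'$. For $\theta\in(\kappa,\kappa']$,

$$g(\theta)\ge F(\theta)>1-\frac1{\alpha p}\ge\frac1{e(p_0)}\ge\frac1{e(p)} .$$

Consequently $\log(p'/p)=\int_\kappa^{\kappa'}g(\theta)\,d\theta/\theta>\log(\kappa'/\kappa)/e(p)$. This gives $\kappa'/\kappa<(p'/p)^{e(p)}\le\gamma(p)/\gamma(p')$, so $Y(p')<Y(p)$.

Next, the function $\theta G(\theta)/(e(p)-1)-\int_0^\theta\varphi$ has derivative $G(\theta)[1-e(p)g(\theta)]/(e(p)-1)<0$ almost everywhere on $(\kappa,\kappa')$. It equals $Z(p)$ at $\kappa$ and is at least $Z(p')$ at $\kappa'$. Hence $Z(p')<Z(p)$.

Finally, let $\theta_1=\kappa G(\kappa)=\kappa/(\alpha p)$. Then

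$$g(\theta_1)\log(\alpha p)\le\int_{\theta_1}^{\kappa}g(\theta)\frac{d\theta}\theta\le-\log G(\kappa)=\log(\alpha p).$$

So $g\le1$ on $(0,\theta_1]$, and $\theta G(\theta)$ is nondecreasing there. The same is then true of $\theta\varphi(\theta)=g(\theta)\,\theta G(\theta)$.

■

## 2.2 Marginal Values and a Price Floor

The only property that we propagate across periods is a pair of bounds on the marginal value of assets. Define

$$\Lambda=\sup\{\alpha r(p)\,kG(k):\ p_0\le p<\bar p,\ 0<k\le\kappa(p)\}. \tag{4}$$

This constant is finite, since it is at most $\alpha r(p_0)E\Theta$. Call $u$ *admissible* if it is continuous on $[0,\infty)$, locally absolutely continuous on $(0,\infty)$, and

$$x\le xu'(x)\le x\vee\Lambda\quad\text{for almost every }x. \tag{5}$$

An admissible function need not be concave.

Fix an admissible $u$. A decision $(y,p)$ is *efficient* if it maximizes $J_u$ among decisions with capacity at most $a$, for some $a>0$. It is *slack* if this holds for some $a>y$. Slack decisions are those under which M-customers are served. Every global maximizer of $J_u$ is slack.

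An efficient decision has $y>0$ and $0<p<\bar p$. Indeed, for any $p\in(1/\alpha,\bar p)$ and small $y>0$, we have $J_u(y,p)\ge\alpha u(0)+\alpha ER-y>\alpha u(0)$, which beats every decision with zero revenue.

We use two perturbations of a decision. The first changes $y$ at a fixed price, in the representation

$$J_u(y,p)=\alpha u(0)+\alpha\int_0^{A}u'(x)\,G(x/r(p))\,dx-y. \tag{6}$$

The second changes $p$ at fixed $A$, so that $y=A/p$. Under this perturbation, the derivative of $J_u$ with respect to $\log p$ is $y-\alpha(e(p)-1)N_u(y,p)$, where

$$N_u(y,p)=E[Ru'(R);\ \Theta<k]=\int_0^{A}u'(x)\,\varphi(x/r(p))\,dx. \tag{7}$$

Differentiation under the expectation is valid because $\Theta$ has a density and $u$ is Lipschitz in $\log x$ on $(0,A]$.

At an efficient decision, it is feasible to lower $y$ at fixed $p$, or to raise $p$ at fixed $A$. Using (5), we obtain

$$y\le\alpha G(k)(A\vee\Lambda),\qquad y\le\alpha(e(p)-1)N_u(y,p). \tag{8}$$

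At a slack decision the opposite perturbations are feasible too, so that

$$\alpha pG(k)\le1,\qquad y=\alpha(e(p)-1)N_u(y,p). \tag{9}$$

The first relation in (9) is an equality if $u'=1$ in a neighborhood of $A$.

**Lemma 2** *If $u$ is admissible, every efficient decision has $p\ge p_0$.*

**Proof.** By (8), we have $e(p)>1$ and $0<F(k)<1$. By (5), $N_u\le F(k)(A\vee\Lambda)$. Multiply the first inequality in (8) by $e(p)-1$ and add the second. This gives

$$A\le\alpha p\bigl(1-1/e(p)\bigr)(A\vee\Lambda).$$

Suppose that $p<p_0$. The factor multiplying $A\vee\Lambda$ is then less than one, so $A<\Lambda$.

Take any pair $(\hat p,\hat k)$ that is feasible in (4) and whose value $\hat\Lambda$ exceeds $A=r(p)k$. Since $r(\hat p)\le r(p)$, we must have $\hat k>k$. By (1), $F(k)\,\hat kG(\hat k)\le kF(\hat k)$. Also, $F(\hat k)\le1-1/(\alpha\hat p)$. Therefore

$$F(k)\hat\Lambda\le k\,(\alpha\hat p-1)\gamma(\hat p)\le\frac{k\,\gamma(p_0)}{e(p_0)-1}.$$

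Let $\hat\Lambda$ approach $\Lambda$. The second inequality in (8) and $e(p)\le e(p_0)$ now give

$$k\gamma(p)=y\le\alpha(e(p)-1)F(k)\Lambda\le k\gamma(p_0).$$

This contradicts $\gamma(p)>\gamma(p_0)$.

■

The price floor in turn restores the bound on marginal values.

**Lemma 3** *If $u$ is admissible, so is $\mathcal Tu$. In particular, $v$ and all the $v_n$ are admissible.*

**Proof.** The function $K(a)=\mathcal Tu(a)-a$ is continuous and nondecreasing. It suffices to show that its upper left Dini derivative is at most $(\Lambda/a-1)^+$ at every $a>0$.

Let $(y,p)$ be optimal at $a$. If $y<a$, then $K$ is constant on $[y,a]$. If $y=a$, then $K(a)-K(a-\delta)\le J_u(a,p)-J_u(a-\delta,p)$. By (5) and (6), the Dini derivative is at most

$$\frac{\alpha G(k)(A\vee\Lambda)}{a}-1 .$$

When $A\le\Lambda$, the numerator is at most $\Lambda$. When $A>\Lambda$, (8) gives $\alpha pG(k)\ge1$ and Lemma 2 gives $p\ge p_0$. The pair $(p,k)$ is then feasible in (4), so the numerator $\alpha r(p)kG(k)$ is again at most $\Lambda$.

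Finally, $v_0$ is admissible, and the integrated form of (5) is preserved under uniform limits.

■

## 2.3 Optimal Capacity Allocation and Pricing

The next lemma takes the place of a second-order condition. It uses the fact that an efficient price beats every other price at the same capacity, including distant ones.

**Lemma 4** *Let $u$ be admissible and let $(y,p)$ be efficient. Then $N_u(y,p)\ge N_u(y,p')$ for every $p'\in[p_0,p]$.*

**Proof.** Assume $p'<p$, and put $B=r(p)$, $B'=r(p')$ and $A'=p'y$. Then $B<B'$ and $A'<A$. The two revenues have tails

$$S(x)=G(x/B)\mathbf 1_{\{x<A\}},\qquad \tilde S(x)=G(x/B')\mathbf 1_{\{x<A'\}}.$$

The difference $S-\tilde S$ is nonpositive below $A'$ and nonnegative above it. Efficiency and (6) give $\int_0^A u'(S-\tilde S)\,dx\ge0$.

By (8), $A/B=k<\bar\theta$, so $g(x/B)$ is finite and nondecreasing on $(0,A]$. Hence

$$\int_0^A u'(x)\,g(x/B)\,[S(x)-\tilde S(x)]\,dx\ \ge\ g(A'/B)\int_0^Au'(x)[S(x)-\tilde S(x)]\,dx\ \ge\ 0 .$$

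Since $\varphi=gG$ and $g(x/B)\ge g(x/B')$, we conclude that

$$N_u(y,p)=\int_0^A u'g(x/B)S\,dx\ \ge\int_0^A u'g(x/B)\tilde S\,dx\ \ge\int_0^A u'g(x/B')\tilde S\,dx=N_u(y,p').$$

■

For an admissible $w$, define

$$C_w(p)=\frac1{r(p)}\int_0^\infty\bigl(w'(x)-1\bigr)\,\varphi(x/r(p))\,dx\ \ge0 .$$

This term measures the precautionary benefit of a lower price, which raises revenue when demand is weak. If $w'=1$ on $(A,\infty)$, then (7) becomes

$$N_w(y,p)=r(p)\Bigl[\int_0^k\varphi(\theta)\,d\theta+C_w(p)\Bigr]. \tag{10}$$

Suppose in particular that $(y,p)$ is slack for $w$ and that $w'=1$ on $(y/\alpha,\infty)$. By Lemma 2, $A>y/\alpha$, so $w'=1$ near $A$. Then (3), (9) and (10) give

$$y=Y(p),\qquad Z(p)=C_w(p). \tag{11}$$

Taking $w=v_0$ in (11) and using Lemma 1, we recover the uniqueness of the maximizer of the one-period profit $\alpha ER-y$. We denote it by $(y_N,p_N)$. It satisfies $y_N=Y(p_N)$ and $Z(p_N)=0$.

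The following comparison is the core of the argument.

**Lemma 5** *Let $u$ and $w$ be admissible, with $w'\le u'$ almost everywhere. Let $(y_1,p_1)$ be slack for $u$, and suppose that $w'=1$ on $(y_1/\alpha,\infty)$. Then every global maximizer of $J_w$ has capacity at most $y_1$.*

**Proof.** Suppose that $(y_2,p_2)$ maximizes $J_w$ and that $y_2>y_1$. Both $p_1$ and $p_2$ are at least $p_0$. By (11), $y_2=Y(p_2)$ and $Z(p_2)=C_w(p_2)$. By (9), $y_1\ge Y(p_1)$. Lemma 1 therefore provides a price $p'\in(p_2,p_1]$ with $Y(p')=y_1$.

From (9), Lemma 4, the monotonicity of $e$, and $u'\ge w'$,

$$y_1=\alpha(e(p_1)-1)N_u(y_1,p_1)\ \ge\ \alpha(e(p')-1)N_w(y_1,p').$$

Since $p'y_1>y_1/\alpha$, formula (10) applies to the right side, with stocking factor $\kappa'=\kappa(p')$. Substituting $y_1=\alpha r(p')\kappa'G(\kappa')$ yields $Z(p')\ge C_w(p')$.

Now write

$$C_w(p)=\int_0^{y_1/\alpha}\frac{w'(x)-1}{x}\cdot\frac{x}{r(p)}\,\varphi\Bigl(\frac x{r(p)}\Bigr)dx .$$

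On the range of integration, $x/r(p_2)\le x/r(p')\le\kappa'G(\kappa')$. The last part of Lemma 1 gives $C_w(p')\ge C_w(p_2)$. Altogether,

$$Z(p')\ge C_w(p')\ge C_w(p_2)=Z(p_2).$$

This is impossible, because $p'>p_2$ and $Z$ is strictly decreasing.

■

For $c>0$, let $u^{[c]}(x)=u(x\wedge c)+(x-c)^+$ be the linear continuation of $u$ from $c$. If $u$ is admissible, then so is $u^{[c]}$, and its derivative is at most $u'$.

**Lemma 6** *If $J_{v^{[c]}}$ has a global maximizer with capacity at most $c$, then $v=v^{[c]}$.*

**Proof.** Let $w=v^{[c]}$, so that $w\le v$. For $a\le c$, we have $\mathcal Tw(a)\le\mathcal Tv(a)=w(a)$. For $a>c$, the hypothesis gives

$$\mathcal Tw(a)=a-c+\mathcal Tw(c)\le a-c+w(c)=w(a).$$

Hence $\mathcal Tw\le w$, and $v=\lim_n\mathcal T^nw\le w$.

■

We can now state the main result.

**Theorem 1** *Under (A1) and (A2), the optimal decisions for the infinite-horizon problem are of threshold type, with unique parameters $(a^*,p^*)$. These satisfy*

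$$a^*=\gamma(p^*)\,F^{-1}\Bigl(1-\frac1{\alpha p^*}\Bigr),\qquad p_0\le p^*\le p_N,\qquad a^*\ge y_N .$$

*The inequalities $p^*\le p_N$ and $a^*\ge y_N$ are strict if and only if $r(p^*)\underline\theta<a^*$, and in particular whenever $\underline\theta=0$. At every positive asset level, every optimal price is at least $p_0$.*

**Proof.** Let $(y_1,p_1)$ be any slack decision for $v$. By Lemma 5 with $u=v$ and $w=v^{[y_1]}$, every global maximizer of $J_w$ has capacity at most $y_1$. By Lemma 6, $w=v$. Thus every global maximizer of $J_v$ has capacity at most $y_1$, and it follows that $(y_1,p_1)$ is itself a global maximizer.

Applying this to any two slack decisions shows that they have the same capacity, which we call $a^*$. Moreover $v'=1$ on $(a^*,\infty)$. By (11) and Lemma 1, all slack decisions also have the same price $p^*$, and $a^*=Y(p^*)$.

For $a\ge a^*$, the optimal decisions are the global maximizers of $J_v$, so they equal $(a^*,p^*)$. For $a<a^*$, an optimal decision with $y<a$ would be slack with capacity below $a^*$. Hence $y=a$.

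By (11), $Z(p^*)=C_v(p^*)\ge0=Z(p_N)$. Lemma 1 gives $p^*\le p_N$ and $a^*\ge y_N$, both strict exactly when $C_v(p^*)>0$. The function $v(a)-a$ is strictly increasing on $[0,a^*]$, since no slack capacity lies below $a^*$. Also $\varphi>0$ on $(\underline\theta,\bar\theta)$, and $a^*/r(p^*)<\bar\theta$. So $C_v(p^*)>0$ exactly when $r(p^*)\underline\theta<a^*$. The price floor is Lemma 2.

■

The formula for $a^*$ is the fractile that de Véricourt and Lobo found for a fixed price. With pricing, however, the policy is generally not myopic. The condition $r(p^*)\underline\theta<a^*$ says that one bad period can take the organization below its threshold. When it holds, a nonprofit with surplus assets charges strictly less, and builds strictly more capacity, than a profit maximizer with no cash constraint. It does so although it attaches no value to its R-customers, because the lower price protects the next period's budget.

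We turn to the finite horizon.

**Theorem 2** *Assume (A1) and (A2), and let $n\ge1$ be the number of decisions to go.*

1. *For every $n$ and every $a>0$, each optimal decision has $p\ge p_0$ and $y\ge a\wedge y_N$.*
2. *There is a finite $n_0$ such that, for all $n\ge n_0$, the optimal decisions are of threshold type. Their parameters converge to $(a^*,p^*)$ as $n\to\infty$.*
3. *If $\alpha Y(p_0)\le y_N$, one may take $n_0=1$.*

**Proof.** Lemma 5 with $u=v_{n-1}$ and $w=v_0$ shows that every slack capacity is at least $y_N$. Together with Lemma 2, this proves the first part.

For the other parts we use the following observation. Suppose that an admissible $u$ has $u'=1$ on $(\ell,\infty)$, and that all its slack capacities are at least $\alpha\ell$. Then Lemma 5 applies with $w=u$ to every slack decision. As in the proof of Theorem 1, the optimal decisions for $u$ are of threshold type, with $\hat a=Y(\hat p)$.

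For the second part, let $y_n$ be any slack capacity for $v_n$. We claim that $y_n\to a^*$. A slack capacity never exceeds the largest capacity of a global maximizer. Since $J_{v_n}\to J_v$ uniformly and $J_v$ has a unique maximizer, $\limsup y_n\le a^*$.

Let $c\ge y_N$ be a limit point of $(y_n)$. By Lemma 5, $J_{v_n^{[y_n]}}$ attains its global maximum at a capacity of at most $y_n$. Along a subsequence, $v_n^{[y_n]}\to v^{[c]}$ uniformly, so $J_{v^{[c]}}$ attains its global maximum at a capacity of at most $c$. Lemma 6 gives $v=v^{[c]}$, and hence $c\ge a^*$. This proves the claim.

Now let $\ell_n$ be the capacity of a global maximizer of $J_{v_{n-1}}$. Then $v_n'=1$ on $(\ell_n,\infty)$, and $\ell_n\to a^*$. Since $\alpha<1$, all slack capacities for $v_n$ exceed $\alpha\ell_n$ when $n$ is large. The observation gives the threshold structure. The prices converge because $Y$ is continuous and strictly decreasing.

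For the third part, suppose that $v_n'=1$ on $(Y(p_0),\infty)$, as is true for $n=0$. All slack capacities are at least $y_N\ge\alpha Y(p_0)$, so the observation applies. The threshold is $Y(\hat p)\le Y(p_0)$, so $v_{n+1}'=1$ on $(Y(p_0),\infty)$. The result follows by induction.

■

# 3 Counterexamples

## 3.1 Failure of Concavity and of Price Monotonicity

In our notation, condition (25) of de Véricourt and Lobo is $e(p)g(k)\ge1$ at the optimal price. They use it to obtain a concave value function and a price that falls with assets. All three properties can fail in a standard instance of Theorem 1.

**Proposition 1** *Fix $\alpha\in(0,1)$, let $\gamma(p)=1-p/P$, and let $\Theta$ be uniform on $[0,1]$. For all sufficiently large $P$, the infinite-horizon problem has $a^*>2/P$, and:*

- *$v$ is not concave on $[1/P,2/P]$;*
- *every optimal price at $a=2/P$ exceeds every optimal price at $a=1/P$;*
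- *$e(p)g(k)<1$ at the optimal decisions for these two asset levels.*

**Proof.** Here $p_0>P/2$, $a^*<1/2$ and $\Lambda\le\alpha P/16$. Write $v(a)=a+K(a)$, let $K^*=K(a^*)$, and set

$$I=\int_0^{a^*}xK'(x)\,dx=\int_0^\infty\bigl(K^*-K(x)\bigr)\,dx .$$

By (5), $I\le\Lambda a^*$. For any decision with $k\le1$ and $A\ge a^*$, formula (6) gives

$$E\,v(R)=K^*+A-\frac{A^2/2+I}{r(p)}. \tag{12}$$

The decision $(1/2,P/2)$ shows that $K^*\ge\alpha(K^*+P/8-4I/P)-1/2$. On the other hand, $K(x)\le\alpha(K^*+Px)$. Subtracting and integrating over $x\in(0,1/8)$, we get

$$I\ge\frac{\alpha P}{128}-\frac1{16}-\frac{I}{2P}.$$

For large $P$, therefore, $I/P\in[\alpha/256,\alpha/32]$ and $a^*\ge I/\Lambda\ge1/16$.

Let $a=t/P$ with $t\in[1,2]$. By Theorem 1, an optimal decision has $y=a$ and $p>P/2$, so $A>1/2>a^*$. By (8), it also has $k<1$. Writing $q=\gamma(p)$, we obtain from (12) that

$$\frac{v(t/P)}\alpha-K^*=\max_{t/P\le q\le1/2}\Bigl\{t(1-q)-\frac{I+t^2(1-q)^2/2}{Pq(1-q)}\Bigr\}.$$

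Every sequence $P\to\infty$ has a subsequence on which $I/P\to c>0$. Along it the maximizers stay away from zero. The maximum and the maximizers thus converge to those of

$$t(1-q)-\frac c{q(1-q)},\qquad 0<q\le\tfrac12 .$$

This function is strictly concave in $q$. Its maximizer $q(t)$ solves $t=c(1-2q)/(q^2(1-q)^2)$ and is strictly decreasing in $t$. The limiting maximum has derivative $1-q(t)$, so it is strictly convex in $t$.

It follows that, far enough along the subsequence, $v(1/P)+v(2/P)>2v(3/(2P))$, and the price $P(1-q)$ is higher at $t=2$ than at $t=1$. Also, $e=(1-q)/q$ stays bounded while $k=t/(Pq)\to0$, so $e\,g(k)\to0$. Since the original sequence was arbitrary, the three statements hold for all large $P$.

■

## 3.2 Failure of the Threshold Structure

The next result shows that the constant in $g\ge F$ is the best possible. It also shows that the bound $g\ge1/b$ of de Véricourt and Lobo cannot be lowered by any constant factor.

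**Proposition 2** *Fix $\alpha,h\in(0,1)$. For every $b<1/h$ sufficiently close to $1/h$, there is a distribution with finite mean whose generalized failure rate is nondecreasing and at least $h$ on its support, such that no threshold policy is optimal for the infinite-horizon problem with $\gamma(p)=p^{-b}$. In particular, this distribution satisfies $g\ge hF$.*

The proof is in the Appendix. In the example, the organization can run a small operation that usually replenishes its assets, or a larger, high-priced one that seldom sells out. When it cannot quite afford the larger one, it runs the smaller one and spends the difference on the mission.

# 4 Extensions and Future Research

## 4.1 Donations and a Social Return on Sales

Suppose that the next period's assets are $R+W$, where the donations $W\ge0$ are i.i.d., independent of demand, and have a finite mean. Suppose also that each period yields an additional social return $s_RER$, with $s_R\ge0$. This is the revenue-proportional term in equation (26) of de Véricourt and Lobo. With pricing, they leave it open beyond two periods because of the possible loss of concavity.

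**Corollary 1** *Assume (A1), (A2) and $\hat\alpha=\alpha+s_R\le1$. The optimal decisions for the extended infinite-horizon problem are of threshold type. The parameters are unique and satisfy $a^*=Y(p^*)$ and $p_0\le p^*\le p_N$, where $Y$, $p_0$ and $p_N$ are defined with $\hat\alpha$ in place of $\alpha$.*

**Proof.** Put $Uw(x)=[s_Rx+\alpha E\,w(x+W)]/\hat\alpha$. The optimality equation is $v=\hat{\mathcal T}Uv$, where $\hat{\mathcal T}$ is (2) with $\hat\alpha$ in place of $\alpha$. The map $\hat{\mathcal T}U$ is a monotone $\alpha$-contraction.

Lemmas 1, 2, 4 and 5, relation (11), and the one-step assertion of Lemma 3 only require a discount factor of at most one. They therefore hold for $\hat\alpha$. The map $U$ preserves admissibility, the ordering of derivatives, and the property of having slope one beyond a given point. Hence $v$ and $Uv$ are admissible.

If $(y_1,p_1)$ is slack for $Uv$, apply Lemma 5 with $u=Uv$ and $w=U(v^{[y_1]})$. The argument of Lemma 6, applied to $\hat{\mathcal T}U$, gives $v=v^{[y_1]}$. The stated conclusions now follow as in Theorem 1.

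■

## 4.2 Open Questions

Theorem 2 leaves a bounded number of final periods undecided when $\alpha Y(p_0)>y_N$. We know of no example in which the threshold structure fails there. To rule one out, it would suffice to show that adding a period never produces a slack capacity below $\alpha$ times the previous threshold.

We have also not treated banking jointly with a general demand curve. A reserve and a lower price both protect against weak demand. Two decisions with the same budget may then have next-period asset distributions that cross more than once, and the proof of Lemma 4 no longer applies.

# 5 Conclusion

In the stationary infinite-horizon model without banking, funding the revenue activity up to a target before serving the mission is optimal for the standard demand curves and for every distribution with an increasing failure rate. The target is a newsvendor quantity, computed at a price no higher than a profit maximizer would charge. The threshold structure holds even in instances where the value function is not concave and the price does not fall with assets. It does require more of the distribution than an increasing generalized failure rate, and the constant in our additional condition $g\ge F$ cannot be improved.

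# A Appendix

**Proof of Proposition 2.** Let $X$ have tail $\theta^{-h}$ on $[1,\infty)$. For $H\ge1$, let

$$\Theta_H=X\wedge H^{1-h/2}X^{h/2}.$$

Its tail is $G(\theta)=\theta^{-h}\wedge H^{2-h}\theta^{-2}$ for $\theta\ge1$. The mean is finite, and $g$ equals $h$ on $[1,H)$ and $2$ on $[H,\infty)$.

Take $1<b<1/h$ and put $m=1-1/b$. A decision with capacity $y$ and stocking factor $k$ earns $R=y^mk^{-m}(k\wedge\Theta_H)$. The largest expected revenue at capacity $y$ is therefore $Qy^m$, where $Q=\max_kk^{-m}E(k\wedge\Theta_H)$.

Write $v(a)=a+K(a)$, $J(y)=\max_pJ_v(y,p)$ and $K^*=\max J$. The function $K$ is continuous and nondecreasing, with $0\le K\le K^*$. Taking $y=1$ gives $\alpha Q-1\le K^*$.

*Step 1: properties of a global maximizer.* Let $(y,p)$ maximize $J_v$. Then $y>0$, and $K=K^*$ on $[y,\infty)$. Since $v(y)=\alpha E\,v(R)\le\alpha v(py)$, we have $p>1$. Thus $v$ has slope one near $py$, and $\alpha pG(k)=1$. Consequently

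$$y=\alpha^bkG(k)^b\le\alpha^b\bigl(1\vee(k\wedge H)\bigr)^{1-bh}. \tag{13}$$

Lowering $p$ at fixed $py$ cannot lower $K(R)$, so it cannot raise the profit $\alpha ER-y$. Differentiating gives $\alpha(b-1)E[R;\Theta_H<k]\le y$. Because $\alpha pG(k)=1$, the profit equals $\alpha E[R;\Theta_H<k]$. Hence

$$K^*\le\frac y{b-1}+\alpha E\,K(R),\qquad\text{and so}\qquad K^*\le\frac{y}{(1-\alpha)(b-1)}. \tag{14}$$

*Step 2: a lower bound on $K^*$.* Let $y^\circ=\alpha^{1/h}$ and fix $k^\circ>1$. Build capacity $y^\circ$ with stocking factor $k^\circ$. The revenue is at least $x=(y^\circ/k^\circ)^m$. In the next period, build capacity $x$ with stocking factor one, which earns $x^m$ with certainty. This shows that

$$K^*\ge\alpha x\,E(k^\circ\wedge\Theta_H)-y^\circ+\alpha(\alpha x^m-x).$$

Let $b\to1/h$ and $H\to\infty$. With $x^\circ=(y^\circ/k^\circ)^{1-h}$, the right side tends to

$$\frac{hy^\circ}{1-h}+\alpha^2(x^\circ)^{1-h}-\frac{\alpha x^\circ}{1-h}.$$

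Choose $k^\circ$ so large that the last two terms have a positive sum. We can then fix $\bar y>y^\circ$ such that

$$\liminf_{b\uparrow1/h,\ H\to\infty}K^*>\frac{h\bar y}{1-h}. \tag{15}$$

*Step 3: for $b$ close to $1/h$, the capacity $\bar y$ does not maximize $J$ for any $H$.* Suppose otherwise, along a sequence $b\uparrow1/h$ with corresponding values of $H$. Since $\alpha^b\to y^\circ<\bar y$ and $1-bh\to0$, (13) forces $k\wedge H\to\infty$. Then $p=1/(\alpha G(k))\ge k^h\to\infty$, and $R\le p^{1-b}X\to0$ almost surely.

By (14), $K^*$ is bounded along the sequence. Hence $Q\le M$ for some constant $M\ge1$. We may also assume that $m\ge m_0=(1-h)/2$. Under any policy, Jensen's inequality gives $Ea_{t+1}\le M(Ea_t)^m$. From initial assets $a\le1$, it follows that

$$K(a)\le v(a)\le M^{1/h}\sum_{t\ge0}\alpha^t a^{m_0^t}.$$

The right side does not depend on the term of the sequence, and it tends to zero with $a$. By bounded convergence, $E\,K(R)\to0$. The first inequality in (14) then gives $\limsup K^*\le h\bar y/(1-h)$, contradicting (15).

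*Step 4: varying $H$.* Fix $b$ as in Step 3, with $\alpha^b<\bar y$. For $H=1$, (13) shows that all maximizers of $J$ lie below $\bar y$. As $H\to\infty$, we have $Q\ge H^{1/b-h}\to\infty$ and so $K^*\to\infty$. By (14), all maximizers eventually exceed $\bar y$.

The function $J$ depends continuously on $H$, uniformly on bounded sets of capacities. To see this, let $H'\to H$. Then $\Theta_{H'}/\Theta_H\to1$ uniformly, and the same holds for the ratio of the revenues from any given decision. The function $K$ for parameter $H$ is uniformly continuous in $\log a$, since it is continuous at zero and eventually constant. All relevant maximizers lie in a common bounded set, because $ER\le Qy^m$ with $Q$ locally bounded in $H$. The two operators $\mathcal T$, applied to the value function for $H$, therefore differ by a quantity that tends to zero uniformly. The contraction property gives uniform convergence of the value functions, and the assertion follows.

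The set of $H$ for which $J$ has a maximizer in $[0,\bar y]$ is thus nonempty, closed and bounded. At its largest element, Step 3 provides $y'<\bar y$ with $J(y')>J(\bar y)$. For slightly larger $H$ this strict inequality persists, while all maximizers of $J$ exceed $\bar y$.

For such an $H$, a threshold policy that is optimal at large asset levels must have its threshold above $\bar y$. At assets $\bar y$ it therefore builds capacity $\bar y$, which is strictly worse than building $y'$.

■
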